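# On minimax trend estimation with antipersistent errors and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under antipersistent Gaussian errors, least squares estimates a trend faster than under independence. Nonlinear $M$-estimators lose this advantage, and so does least squares once outliers are present. This paper determines how much of the loss is unavoidable. Each error is replaced, independently with probability $p$, by an outlier from an unknown symmetric distribution. Suppose that the spectral density $f$ is bounded and that $f^{-1-\eta}$ is integrable for some $\eta>0$, as for fractional ARIMA errors with $-\frac12<d\le0$. Then, as $p\to0$, the worst outliers act like additional white noise of variance $2\tau^2p\log(1/p)$, where $\tau^2$ is Kolmogorov's interpolation variance. The lower bound is an information inequality valid for every sample size. For bounded trends of bounded variation, it is approached arbitrarily closely by a cleaning procedure that does not use $f$, $p$ or the outlier distribution. If $f$ behaves like a power at the origin, this solves Huber's minimax variance problem to leading order in $p$ and gives the exact asymptotic minimax risk on Sobolev ellipsoids. For $d<-\frac12$, the minimax variance has the different order $p^{-2d}$.

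## 1 Introduction

### 1.1 The model

Consider observations

$$y_i=g(t_i)+\epsilon_i,\qquad \epsilon_i=(1-I_i)X_i+I_iW_i,\qquad t_i=i/n\quad(i=1,\dots,n).\tag{1}$$

Here $g$ is an unknown trend, which we identify with the vector of its values $g_i=g(t_i)$. The process $X_i$ is centred, stationary and Gaussian, with autocovariances $\gamma(k)$, spectral density $f$ and $n\times n$ covariance matrix $\Sigma_n$. The $I_i$ are iid Bernoulli variables with mean $p$, and the outliers $W_i$ are iid with a distribution $H$ that is symmetric about zero. The three sequences are independent. No moments of $H$ are required.

Except in Section 3.4, we assume that

$$\sup f<\infty,\qquad \int_{-\pi}^{\pi}f(\lambda)^{-1-\eta}d\lambda<\infty\quad\text{for some }0<\eta\le1.\tag{2}$$

The main example is

$$f(\lambda)=|\lambda|^{-2d}f_*(\lambda),\tag{3}$$

where $f_*$ is bounded away from zero and infinity and is continuous at the origin, with $f_*(0)=c_f$. Condition (2) then holds for $-\frac12<d\le0$. The case $d<0$ is called antipersistent.

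Let $\hat X_i=E(X_i\mid X_j,\,j\ne i)$. The results are expressed in terms of

$$\tau^2=E(X_i-\hat X_i)^2=4\pi^2\Big\{\int_{-\pi}^{\pi}\frac{d\lambda}{f(\lambda)}\Big\}^{-1},\qquad v(p)=2\tau^2p\log(1/p),\tag{4}$$

with $v(0)=0$. The formula for $\tau^2$ is due to Kolmogorov (1941).

### 1.2 Robust smoothing and antipersistence

Beran, Feng, Ghosh and Sibbertsen (2002), building on Beran (1991), describe what robustness costs a local polynomial $M$-estimator under Gaussian errors. It costs nothing asymptotically for $d>0$ and a constant factor for $d=0$. For $d<0$, the efficiency is zero. In model (1) they also note that outliers destroy antipersistence, so that the optimal least squares bandwidth returns to its order under independence. These findings concern particular estimators, and leave open what the best estimator can do.

For independent errors, the minimax variance under symmetric contamination was found by Huber (1964). Portnoy (1977) treats weak moving average dependence by an expansion in the correlation, and Lee and Martin (1986) treat non-Gaussian innovations. Martin and Yohai (1986) study the influence of replacement outliers on given estimators. Du et al. (2018) obtain rates for nonparametric regression with contaminated independent errors. We know of no earlier result that identifies the minimax variance over all estimators in model (1) for a fixed dependent process.

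### 1.3 An example

Let $X_i$ be the FARIMA$(0,-0.3,0)$ process with variance one that is simulated in Beran et al. (2002), and let $g$ have two derivatives. Without outliers, least squares has an integrated mean squared error of order $n^{-8/7}$. A fixed nonlinear $M$-smoother reaches only $n^{-4/5}$. Three questions arise.

1. Can any estimator keep the fast rate under a fixed proportion of outliers?
2. What is the smallest worst-case error when $p$ is small, and how much smoothing does it require?
3. Can this protection be had without loss when there are no outliers?

The answer to the first question is no. For the second, outliers are asymptotically free precisely when $p\log(1/p)=o(n^{-3/7})$. Well above this level, and still as $p\to0$, the minimax risk is that of independent Gaussian errors with variance $v(p)\approx1.37\,p\log(1/p)$. The answer to the third question is yes.

## 2 Definition of the cleaned series

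An observation is rejected if it is far from an interpolation of its neighbours. It is then replaced by a robust local level, and a linear smoother is applied afterwards. Testing for outliers in this way goes back to Fox (1972), and cleaning a series before analysing it to Kleiner, Martin and Thomson (1979).

There are two tuning quantities. One is a number $0<\kappa<1$. The other is a finite set $\mathcal A$ of filters $\alpha=(\alpha_k)_{|k|\le K}$ with $\alpha_0=1$ and $\sum\alpha_k=0$. Let $\chi(x)$ be the continuous function that equals 1 for $|x|\le1$, equals 0 for $|x|\ge1+\kappa$, and is linear in between. Put $\psi_A(x)=\max\{-A,\min(x,A)\}$ and $L=\lceil\log^2n\rceil$.

First fix $\alpha\in\mathcal A$ and a threshold $a$, and set $A=a^{3/2}$. For $L<i\le n-L$, let $M_{i,k}$ be the median of $y_{i-k},\dots,y_{i+k}$. The local level is found by shrinking the window and moving by at most $A$ in each step:

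$$\mu_{i,L+1}=0,\qquad \mu_{i,k}=\mu_{i,k+1}+\psi_A(M_{i,k}-\mu_{i,k+1})\quad(k=L,\dots,1).\tag{5}$$

With $u_i=\sum_k\alpha_ky_{i+k}$, define

$$\tilde y_i^{\alpha,a}=\mu_{i,1}+\chi(u_i/a)\,\psi_A(y_i-\mu_{i,1}).\tag{6}$$

At the remaining $2L$ indices, the nearest of these values is repeated.

Next, $\alpha$ and $a$ are chosen from the data. Let $\hat\tau_\alpha$ be the median of the $|u_i|$ divided by $\Phi^{-1}(3/4)$, and let $\hat P_{\alpha,a}$ be the average of the $1-\chi(u_i/a)$. For $a=1,\dots,\lceil\log n\rceil$, put

$$\hat r_{\alpha,a}=(\hat P_{\alpha,a}+\nu_n)\exp\Big\{\frac{a^2}{2(1+\kappa)\hat\tau_\alpha^2}\Big\},\qquad \nu_n=\frac{\log^{10}n}{n}.$$

We look for the first threshold that is exceeded clearly more often than a Gaussian tail allows, in the spirit of Abramovich et al. (2006). To make this choice continuous, let $\hat s_{\alpha,a}=\min\{1,(\hat r_{\alpha,a}-1)_+\}$, except that $\hat s_{\alpha,a}=1$ for the largest $a$. Let $\hat\omega_\alpha$ be proportional to $(1+\kappa-\hat\tau_\alpha/\min_{\alpha'}\hat\tau_{\alpha'})_+$, with sum one. The **cleaned series** is

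$$\tilde y=\sum_{\alpha,a}\hat\omega_{\alpha,a}\,\tilde y^{\alpha,a},\qquad \hat\omega_{\alpha,a}=\hat\omega_\alpha\,\hat s_{\alpha,a}\prod_{a'<a}(1-\hat s_{\alpha,a'}).\tag{7}$$

If some $\hat\tau_\alpha$ vanishes, equal weights are used. The procedure does not involve $f$, $p$ or $H$. For fixed tuning, its computing time is linear in $n$ up to logarithmic factors.

The effect of the tuning is measured by

$$c^*=(1+\kappa)^9\,\tau_{\mathcal A}^2/\tau^2,\qquad \tau_{\mathcal A}=\min_{\alpha\in\mathcal A}\tau_\alpha,\qquad \tau_\alpha^2=\operatorname{var}\Big(\sum_k\alpha_kX_k\Big).$$

This factor can be brought arbitrarily close to one. Indeed, finite filters approximate $X_0-\hat X_0$. Their sum can be made zero by subtracting a multiple of a long average, whose variance tends to zero. Thus, if $\kappa=1/K$ and $\mathcal A$ contains all such filters with coefficients in $K^{-1}\mathbb Z\cap[-K,K]$, then $c^*\to1$ as $K\to\infty$, for every $f$ satisfying (2).

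## 3 Asymptotic mean squared error

### 3.1 Lower bound for the variance

Let $J_n$ be the Fisher information matrix of $(y_1,\dots,y_n)$ for the vector $g$, when $f$, $p$ and $H$ are known. Matrix inequalities refer to the positive semidefinite order.

**Theorem 1** *Assume (2).*

*(a) If $0<p<1$ and $H$ has finite Fisher information $J(H)$ for location, then for all $n$,*

$$J_n\le\Big\{\frac{1-p}{p\tau^2}+pJ(H)\Big\}\mathrm{Id}.$$

*(b) For every $0<\kappa<1$ there is $p_0>0$ such that, for each $0<p\le p_0$, some symmetric distribution $H_p$ gives*

$$J_n^{-1}\ge\Sigma_n+(1-\kappa)v(p)\,\mathrm{Id}\qquad\text{for all }n.\tag{8}$$

The distribution $H_p$ puts its mass just inside $\pm\tau\sqrt{2\log(1/p)}$. Outliers of this size cannot be separated from the rare large interpolation errors of the clean process. For independent data, the same mechanism gives the factor $2p\log(1/p)$ in sparse estimation (Donoho et al. 1992). The difficulty here is that the interpolation errors of an antipersistent process have long memory, while (8) must hold in all directions and for all $n$.

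### 3.2 Bias and variance after cleaning

The next result is the converse of (8).

**Theorem 2** *Assume (2), and fix $\kappa$, $\mathcal A$ and $B<\infty$. There are $p_0>0$, $n_0$ and $C$ such that the following holds for all $0\le p\le p_0$, $n\ge n_0$, symmetric $H$, and trends with $\max|g_i|\le B$ and $\sum|g_{i+1}-g_i|\le B$. For $w\in\mathbb R^n$, put*

$$s^2(w)=w'\{\Sigma_n+c^*v(p)\,\mathrm{Id}\}w,\qquad \delta_n(w)=C\Big\{\frac{s(w)}{\log^2n}+\max_i|w_i|\log^6n\Big\}.$$

*Then*

$$|E(w'\tilde y)-w'g|\le\delta_n(w),\qquad \{\operatorname{var}(w'\tilde y)\}^{1/2}\le s(w)+\delta_n(w).\tag{9}$$

For example, let $w$ be the weights of a least squares local polynomial fit with bandwidth $b$ at any $t\in[0,1]$, including the right endpoint. Then $\max|w_i|=O(1/(nb))$. Under (3) with $-\frac12<d\le0$, we have $w'\Sigma_nw\ge c(nb)^{2d-1}$ by (25) below. Hence $\delta_n(w)=o(s(w))$ if $nb$ grows like a power of $n$. For $p=0$, cleaning therefore costs nothing asymptotically. For small $p>0$, it limits the added variance to $c^*v(p)\sum w_i^2$, however large the outliers are.

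Now consider Huber's problem of estimating a constant trend $\theta$. Let $\underline V(p)$ and $\overline V(p)$ be the lower and upper limits, as $n\to\infty$, of

$$n\,\inf_{\hat\theta}\ \sup_{|\theta|\le1,\ H\text{ symmetric}}E(\hat\theta-\theta)^2,$$

where the infimum is over all estimators.

**Corollary 1** *If (2) holds and $f$ is continuous at zero, then $\underline V(p)$ and $\overline V(p)$ both equal*

$$2\pi f(0)+\{1+o(1)\}\,2\tau^2p\log(1/p)\qquad(p\to0).\tag{10}$$

The upper bound comes from the mean of the cleaned series. For independent errors, (10) is the expansion of Huber's minimax variance. For antipersistent errors the first term vanishes, and the second is the whole variance.

Under antipersistence, ordinary $M$-estimators cannot reach this value, even if $\psi$ is tuned to $p$. Their asymptotic variance is that of the linearization $\sum w_i\psi(\epsilon_i)/E\psi'(\epsilon_0)$, which obeys the following bound.

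**Theorem 3** *Assume (2) and let $0<\kappa<1$. For every sufficiently small $p>0$ there is a symmetric $H$ such that, for all odd Lipschitz functions $\psi$ and all $w$,*

$$\operatorname{var}\Big\{\sum w_i\psi(\epsilon_i)\Big\}\ge(1-\kappa)\,\frac{\gamma(0)}{\tau^2}\,v(p)\,\{E\psi'(\epsilon_0)\}^2\sum w_i^2.$$

For a FARIMA$(0,d,0)$ process,

$$\frac{\tau^2}{\gamma(0)}=\frac{\Gamma(1-d)^2\Gamma(1+d)^2}{\Gamma(1-2d)\Gamma(1+2d)}=\pi d\cot(\pi d).$$

As $p\to0$, the minimax efficiency of ordinary $M$-estimators of location is thus at most about $0.68$ for $d=-0.3$ and $0.22$ for $d=-0.45$. It tends to zero as $d\downarrow-\frac12$.

### 3.3 Minimax IMSE

Let $\phi_0=1$ and $\phi_j(i)=\sqrt2\cos\{\pi j(i-\frac12)/n\}$ for $1\le j<n$, and put $\theta_j=n^{-1}\phi_j'g$. For $\beta\ge1$ and $Q>0$, let $\mathcal G_n$ be the Sobolev class defined by $\theta_0^2\le Q$ and $\sum j^{2\beta}\theta_j^2\le Q$. The minimax risk is

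$$R_n(p)=\inf_{\hat g}\ \sup_{g\in\mathcal G_n,\ H\text{ symmetric}}\ \frac1n\sum_{i=1}^nE(\hat g_i-g_i)^2.$$

Define $\sigma_j^2$ and the real number $m>1$ by

$$\sigma_j^2=\frac{2\pi c_f(\pi j/n)^{-2d}+v(p)}{n},\qquad \sum_{1\le j\le m}\sigma_j^2j^\beta(m^\beta-j^\beta)=Q,\tag{11}$$

and put $l_j=\{1-(j/m)^\beta\}_+$.

**Theorem 4** *Assume (3) with $-\frac12<d\le0$. Let $n\to\infty$ and $p=p_n\to0$ at an arbitrary rate. Then*

$$R_n(p)\sim\sum_{1\le j\le m}\sigma_j^2\,l_j.\tag{12}$$

*The estimator $\hat g=\sum_jl_j(n^{-1}\phi_j'\tilde y)\phi_j$ has maximal risk at most $\{c^*+o(1)\}R_n(p)$.*

The right side of (12) is the bound of Pinsker (1980) for Gaussian errors with spectral density $f+v(p)/(2\pi)$.

### 3.4 Asymptotics for other values of $d$

For $d<-\frac12$, which arises for instance from overdifferencing, we have $\tau=0$. A single missing value can then be recovered exactly, and the minimax variance changes its order.

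**Theorem 5** *Assume (3) with $d<-\frac12$. There are constants $0<c<C<\infty$ such that*

$$c\,p^{-2d}\le\underline V(p)\le\overline V(p)\le C\,p^{-2d}\qquad(0<p\le\tfrac12).$$

The exponent of $p$ therefore equals one throughout $-\frac12<d<0$, and begins to depend on $d$ only below the invertibility boundary.

## 4 Effect of outliers on the optimal bandwidth

The quantity $1/m$ plays the role of the bandwidth in Theorem 4. By (11),

$$\frac1m\asymp n^{(2d-1)/(2\beta+1-2d)}+\Big\{\frac{p\log(1/p)}{n}\Big\}^{1/(2\beta+1)},\qquad R_n(p)\asymp m^{-2\beta}.$$

The first term is the usual order for clean data (Beran and Feng 2002). The second is the additional smoothing that outliers require.

**Corollary 2** *Assume (3) with $-\frac12<d<0$, and put $v_n=n^{4\beta d/(2\beta+1-2d)}$.*

*(a) If $p\to0$, then $R_n(p)\sim R_n(0)$ if and only if $v(p)=o(v_n)$.*

*(b) If $p\to0$ and $v(p)/v_n\to\infty$, then*

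$$m\sim\Big\{\frac{(\beta+1)(2\beta+1)Qn}{\beta\,v(p)}\Big\}^{1/(2\beta+1)},\qquad R_n(p)\sim\frac{\beta}{\beta+1}\,\frac{m\,v(p)}{n}.$$

*(c) If $p\in(0,1)$ and $H$ are fixed and $J(H)<\infty$, then every estimator has maximal risk at least $c\,n^{-2\beta/(2\beta+1)}$ on $\mathcal G_n$, even when $H$ is known.*

Part (c) covers the $t_3$ outliers of Beran et al. (2002). The loss of the antipersistent rate that they found for least squares is shared by all estimators. In case (b), the dependence enters only through $\tau^2$, which involves the entire spectrum and not just its behaviour at the origin.

## 5 Final remarks

The constants obtained here are exact as $p\to0$. Since the threshold grows only like $\sqrt{\log(1/p)}$, the approximation may be rough for moderate $p$. The exact minimax variance for fixed $p$ and the boundary case $d=-\frac12$ remain open. Symmetry and independence of the outliers are used throughout. Finally, the cleaning step is data-driven, but the cutoff $m$ depends on $f$, $p$, $\beta$ and $Q$, and its estimation has not been treated.

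## 6 Appendix

Constants $c,C>0$ may depend on $f$ and on fixed quantities such as $\kappa$, $\mathcal A$ and $B$. They do not depend on $n$, $p$, $H$, $g$ or $w$. We write $\|w\|$ for the Euclidean norm and $\|Z\|_2=(EZ^2)^{1/2}$. For Wiener chaos and Wick products, see Janson (1997, Chapters 2–4).

### Proof of Theorem 1

Let $T=T(\epsilon_1,\dots,\epsilon_n)$ be smooth and bounded, with bounded gradient. To prove $J_n^{-1}\ge S$ for a matrix $S$, it suffices to show that

$$\operatorname{var}T\ge(E\nabla T)'S(E\nabla T)\tag{13}$$

for all such $T$. Indeed, $E\nabla T$ is the covariance of $T$ with the score vector. Approximating linear combinations of the scores in $L^2$ gives $J_n\ge J_nSJ_n$, and $J_n$ is positive definite.

*Step 1: two inequalities.* The process $D_i=(X_i-\hat X_i)/\tau^2$ has spectral density $1/(4\pi^2f)$ and satisfies $\operatorname{cov}(D_i,X_j)=1\{i=j\}$. Write $E\nabla T=w+\tilde w$, where

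$$w_i=E\{(1-I_i)\partial_iT\}=E(TD_i),\qquad \tilde w_i=E(I_i\partial_iT)=E\{TI_i\dot\ell(W_i)\}.$$

Here $\dot\ell$ is the location score of $H$, and both identities follow by integration by parts. The projection of $T$ on the closed linear span of $X$ is $w'X$. Hence

$$\operatorname{var}T=w'\Sigma_nw+V,\qquad V=\operatorname{var}(T-w'X).$$

For a sequence $\zeta=(\zeta_i)$ of square integrable variables, define the seminorm $[\zeta]=\{\sum_{i=1}^n(E\,T\zeta_i)^2\}^{1/2}$. If the $\zeta_i$ are centred and uncorrelated with all $X_j$, then Cauchy–Schwarz gives

$$\operatorname{cov}(\zeta)\le\Lambda\,\mathrm{Id}\quad\Longrightarrow\quad[\zeta]^2\le\Lambda V.\tag{14}$$

In particular, $\|\tilde w\|^2\le pJ(H)V$.

Suppose next that $\zeta_i$ is a stationary sequence of functions of $X$ with $E(\zeta_i\mid X_j,\,j\ne i)=0$. Since $TI_i$ does not depend on $X_i$, we have $E(TI_i\zeta_i)=0$. So $\zeta_i$ may be replaced in $[\zeta]$ by $(1-I_i/p)\zeta_i$. Given $X$, these variables are centred and independent. By (14),

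$$[\zeta]^2\le p^{-1}E(\zeta_0^2)\,V,\tag{15}$$

however strongly the $\zeta_i$ are correlated.

The same replacement gives $E\partial_iT=E[T\{(1-I_i/p)D_i+I_i\dot\ell(W_i)\}]$. The variables in braces are centred and independent given $X$, and have variance $(1-p)/(p\tau^2)+pJ(H)$. Thus (14) and (13) prove (a).

*Step 2: the least favourable outliers.* Let $a^2=2(1-\kappa)\tau^2\log(1/p)$ and $h_0(x)=\cos^2(\pi x/2)1\{|x|\le1\}$. Let $H_p$ have density $h(x)=\frac12\{h_0(x-a)+h_0(x+a)\}$. For small $p$, $J(H_p)=\pi^2$. All limits in this proof are for $p\to0$ and are uniform in $n$ and $T$.

With $\varphi_\tau$ the $N(0,\tau^2)$ density, put

$$G_i=1\{|\hat X_i|\le\sqrt a\},\qquad \rho_i=G_i\,\frac{\operatorname{sgn}(X_i)\,h(X_i)}{\varphi_\tau(X_i-\hat X_i)}.$$

For every locally bounded function $\Psi$,

$$E\{\Psi(X_i)\rho_i\mid X_j,\,j\ne i\}=G_i\int\Psi(x)\operatorname{sgn}(x)h(x)\,dx.\tag{16}$$

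Apply this to $T$ as a function of its $i$th argument. The result is

$$(1-p)^{-1}E\{T(1-I_i)\rho_i\}=p^{-1}E\{TI_i\operatorname{sgn}(W_i)G_i\},$$

or equivalently

$$E(T\rho_i)=p^{-1}E\{TI_i\operatorname{sgn}(W_i)G_i\}+(1-p)^{-1}E\{T(I_i-p)\rho_i\}.$$

Each of the two sequences multiplying $T$ on the right is centred and independent given $X$. Moreover,

$$E\rho_0^2\le C\exp\{(a+1+\sqrt a)^2/(2\tau^2)\}=p^{-1+\kappa+o(1)}.$$

Hence (14) gives

$$[\rho]\le(p^{-1/2}+\|\rho_0\|_2)\sqrt V=\{1+o(1)\}\sqrt{V/p}.\tag{17}$$

*Step 3: the nonlinear part of $\rho$.* Let $\rho_i^{(k)}$ be the component of $\rho_i$ in the $k$th Wiener chaos. By (16), $E\rho_i=0$ and $E(\rho_iX_j)=aE(G_0)1\{i=j\}$. Therefore

$$\rho_i^{(1)}=aE(G_0)D_i,\qquad [\rho^{(1)}]=\{1+o(1)\}\,a\|w\|.\tag{18}$$

We show that $[\rho-\rho^{(1)}]^2=o(V/p)$. Note that $\rho_i$ is a function of $(X_i,D_i)$.

Let $r(j)$ be the largest canonical correlation between $(X_0,D_0)$ and $(X_j,D_j)$. For $j\ne0$, $r(j)\le C\{|\gamma(j)|+|\operatorname{cov}(D_0,D_j)|\}$. Fix an integer $k_0\ge1+1/\eta$. By (2) and the Hausdorff–Young inequality, $\sum_jr(j)^{k_0}<\infty$. The correlation of $\rho_0^{(k)}$ and $\rho_j^{(k)}$ is at most $r(j)^k$ in modulus. So (14) yields

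$$\Big[\sum_{k\ge k_0}\rho^{(k)}\Big]^2\le CE(\rho_0^2)V=o(V/p).$$

Now let $2\le k<k_0$. We have $E|\rho_i|\le1$, and $|X_i|+|D_i|\le Ca$ wherever $\rho_i\ne0$. Hence $\rho_i^{(k)}$ is a linear combination of the Wick products $:\!X_i^lD_i^{k-l}\!:$ with coefficients $O(a^k)$. As $a$ is logarithmic in $1/p$, it suffices to bound the squared seminorm of each product by $Cp^{c-1}V$.

For jointly stationary centred Gaussian sequences $Z^1,\dots,Z^k$, where $Z^1$ has spectral density $f_1$,

$$\operatorname{var}\Big(\sum_ix_i:\!Z_i^1\cdots Z_i^k\!:\Big)\le k!\sum_{i,j}x_ix_j\prod_l\operatorname{cov}(Z_i^l,Z_j^l)\le2\pi k!\,\|x\|^2\sup f_1\prod_{l\ge2}\operatorname{var}Z_0^l.\tag{19}$$

The first inequality holds because symmetrization does not increase the norm of a tensor. The second follows from Schur's product theorem. By (14) and (19), products containing a factor $X_i$ have squared seminorm at most $CV$.

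It remains to treat $:\!D_i^k\!:$. Split $D=D'+D''$ into its spectral parts on $\{f\ge\sqrt p\}$ and $\{f<\sqrt p\}$. The spectral density of $D'$ is at most $p^{-1/2}$, so (14) and (19) give

$$[:\!D'D^{k-1}\!:]^2\le Cp^{-1/2}V.$$

By (2), $\operatorname{var}D_0''\le Cp^{\eta/2}$. Conditional expectation given the $X_j$, $j\ne i$, acts on a Wick product factor by factor, and it annihilates $D_i$. Since $k\ge2$, (15) applies to $:\!D''D^{k-1}\!:$ and gives

$$[:\!D''D^{k-1}\!:]^2\le Cp^{\eta/2-1}V.$$

*Step 4: conclusion.* By (17), (18) and Step 3, $pa^2\|w\|^2\le\{1+o(1)\}V$. Together with $\|\tilde w\|^2\le\pi^2pV$, this gives $\|w\|\|\tilde w\|+\|\tilde w\|^2=o(V)$. The matrix $S=\Sigma_n+(1-\kappa)pa^2\mathrm{Id}$ has bounded norm. Hence, for small $p$,

$$(w+\tilde w)'S(w+\tilde w)\le w'\Sigma_nw+\{1-\kappa+o(1)\}V\le\operatorname{var}T.$$

Since $(1-\kappa)pa^2=(1-\kappa)^2v(p)$ and $\kappa$ is arbitrary, (b) follows. ∎

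### A decoupling inequality

We use Theorem 1 of Chen, Dafnis and Paouris (2015) in the following form. Let $\xi_1,\dots,\xi_N$ be jointly Gaussian centred vectors such that $\operatorname{var}(\sum x_i'\xi_i)\le\Lambda\sum\operatorname{var}(x_i'\xi_i)$ for all vectors $x_i$. Then, for nonnegative measurable $F_i$,

$$E\prod F_i(\xi_i)\le\prod\{EF_i(\xi_i)^\Lambda\}^{1/\Lambda}.\tag{20}$$

Let $Z_i$ be a bounded function of $\xi_i$, and take $F_i=e^{tZ_i}$. This shows that the inequalities of Hoeffding and Bernstein hold for $\sum Z_i$, with exponents divided by $\Lambda$. Expanding at $t=0$ gives

$$\operatorname{var}\Big(\sum Z_i\Big)\le\Lambda\sum\operatorname{var}Z_i,\tag{21}$$

which extends to square integrable $Z_i$.

Under (2), these conclusions hold with $\Lambda=C(k+1)^2$ whenever $Z_i$ depends only on $(X_j,I_j,W_j)$ for $|j-i|\le k$. To see this, write the pairs $(I_j,W_j)$ as functions of additional independent standard normal variables. If the vector $x^{(i)}$ is supported on the $i$th window, then

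$$\operatorname{var}\Big(\sum_ix^{(i)\prime}X\Big)\le C(2k+1)\sum_i\|x^{(i)}\|^2,\qquad \operatorname{var}(x^{(i)\prime}X)\ge\tau^2\max_j|x_j^{(i)}|^2\ge\frac{\tau^2\|x^{(i)}\|^2}{2k+1}.$$

The additional normal variables satisfy bounds of the same form.

### Proof of Theorem 2

Throughout, $p$ is small and $n$ is large. Put $\bar p(x)=pP(|W_0|\ge x)$.

*Step 1: the weights.* Let $u_i^0=\sum_k\alpha_k\epsilon_{i+k}$. Since $\sum\alpha_k=0$, we have $\sum_i|u_i-u_i^0|\le C$.

The law of $|u_0^0|$ is a mixture that gives weight $1-O(p)$ to $|N(0,\tau_\alpha^2)|$. Its median is therefore $\Phi^{-1}(3/4)\bar\tau_\alpha$ with $\bar\tau_\alpha=\tau_\alpha+O(p)$, and its distribution function increases at least linearly near the median. At most $C\sqrt n$ of the differences $|u_i-u_i^0|$ exceed $n^{-1/2}$. Hoeffding's inequality thus gives $|\hat\tau_\alpha-\bar\tau_\alpha|\le n^{-1/3}$, except with probability $Ce^{-cn^{1/3}}$.

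Put

$$P_{\alpha,a}=E\{1-\chi(u_0^0/a)\},\qquad q(x)=\exp\Big\{-\frac{x^2}{2(1+\kappa)\bar\tau_\alpha^2}\Big\},\qquad r_{\alpha,a}=\frac{P_{\alpha,a}+\nu_n}{q(a)}.$$

The trend changes $\hat P_{\alpha,a}$ by at most $C/n$. By Bernstein's inequality, $|\hat P_{\alpha,a}-P_{\alpha,a}|\le(P_{\alpha,a}+\nu_n)\log^{-4}n$, except with probability $2e^{-c\log^2n}$.

Let $\omega_{\alpha,a}$ be the nonrandom weights obtained from (7) by using $\bar\tau_\alpha$ and $r_{\alpha,a}$. On an event $\Omega_n$ of probability at least $1-Ce^{-c\log^2n}$, all pairs satisfy

$$\hat r_{\alpha,a}/r_{\alpha,a}=1+O(\log^{-4}n),\qquad|\hat\omega_{\alpha,a}-\omega_{\alpha,a}|\le C\log^{-3}n.\tag{22}$$

Call $(\alpha,a)$ *active* if $\omega_{\alpha,a}>0$, or if $\hat\omega_{\alpha,a}>0$ somewhere on $\Omega_n$. An active pair has $\tau_\alpha\le(1+\kappa)^2\tau_{\mathcal A}$ and $r_{\alpha,a'}\le3$ for all $a'<a$. Because of the term $\nu_n$, the latter excludes the largest threshold. Hence also $r_{\alpha,a}\ge1-o(1)$.

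We draw two consequences. First,

$$P_{\alpha,a}\le e^{-a^2/(2\tau_\alpha^2)}+Cp\le e^{-ca^2}q(a)+Cp.$$

With $r_{\alpha,a}\ge1-o(1)$ and $a\ge1$, this forces $q(a)\le C(p+\nu_n)$. So $a$ may be assumed to exceed any given constant, and $A^2e^{-a^2/(2\tau_\alpha^2)}\le C(p+\nu_n)$.

Second, given $I_0=1$, the variable $u_0^0$ is $W_0$ plus an independent symmetric variable. Hence $\bar p((1+\kappa)a')\le2P_{\alpha,a'}\le6q(a')$ for $1\le a'<a$. Therefore

$$\begin{aligned}\sigma^2:=pE\min\{W_0^2,(1+\kappa)^2a^2\}&\le(1+\kappa)^2\int_0^\infty2x\min\{p,6q(\lfloor x\rfloor)\}\,dx\\&\le\{(1+\kappa)^7+o(1)\}\,2\tau_{\mathcal A}^2\,p\log(1/p),\end{aligned}$$

where $o(1)$ refers to $p\to0$. For $x\ge(1+\kappa)a$ we have $\bar p(x)\le\min\{p,6q(a-1)\}$. For fixed $k$, the product of this minimum with $a^k$ is at most $Cp\log^{k/2}(1/p)$. Taking $k=3/2$ and $k=3$, we obtain

$$\Delta:=p+p^2E\min(W_0^2,A^2)+A\,\bar p(A/2)+A^2e^{-a^2/(2\tau_\alpha^2)}\le C\{p\log^{3/4}(1/p)+\nu_n\}.$$

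*Step 2: an active pair, without trend.* For $L<i\le n-L$, let $z_i^{(l)}$ be the value (6) computed from $\epsilon$, with $l$ in place of $L$ in (5). Write $e_i=z_i^{(L)}-X_i=e_i^0+e_i^1+e_i^2$, where

$$e_i^0=I_iW_i\chi(W_i/a),\qquad e_i^1=z_i^{(1)}-X_i-e_i^0,\qquad e_i^2=z_i^{(L)}-z_i^{(1)}.$$

Set these variables to zero at the other indices. All are centred, by symmetry. The $e_i^0$ are independent of each other and of $X$, and have variance at most $\sigma^2$.

Consider $e^2$. If $|M_{i,l}|>A/2$, then at least $l+1$ of the $2l+1$ errors in the window exceed $A/2$ in modulus. Each such error is a large outlier or a large $X_j$. Applying (20) to the $X_j$ gives

$$P(|M_{i,l}|>A/2)\le(4\varrho)^{l+1},\qquad\varrho=\bar p(A/2)+e^{-cA^2}\le\tfrac18.$$

If $|M_{i,l}|$ and $|M_{i,l+1}|$ are both at most $A/2$, the recursions for $z_i^{(l)}$ and $z_i^{(l+1)}$ both give $\mu_{i,l}=M_{i,l}$, so the two values agree. Also $|z_i^{(l)}|\le(l+1)A$. By (21),

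$$\|w'e^2\|_2\le C\sum_{l\ge1}l^2A(4\varrho)^{(l+1)/2}\|w\|\le CA\varrho\|w\|\le C\Delta\|w\|.$$

Consider $e^1$. Let $\bar X=\max_{|j-i|\le K}|X_j|$, and let $N$ be the number of outliers in this window. The value $z_i^{(1)}$ lies between $\psi_A(M_{i,1})$ and $\epsilon_i$, and has modulus at most $2A$. There are three cases.

1. If $N=0$, then $|e_i^1|\le2\bar X$. Moreover, $e_i^1=0$ unless $|u_i^0|>a$ or $\bar X>A/2$.
2. If $N=1$, then $|M_{i,1}|\le\bar X$ and $|e_i^1|\le C\bar X$. This is immediate if the outlier is not at $i$. If it is at $i$, then $u_i^0=W_i+O(\bar X)$, so $z_i^{(1)}=u_i^0\chi(u_i^0/a)+O(\bar X)$. The claim follows because $x\chi(x/a)$ has a Lipschitz constant independent of $a$.
3. If $N\ge2$, then $|e_i^1|\le C\bar X+C\sum_{|j-i|\le K}I_j\min(|W_j|,A)$.

Together these give $E\{|e_i^1|(|e_i^1|+\bar X)\}\le C\Delta$. By (21), $\operatorname{var}(w'e^1)\le C\Delta\|w\|^2$. The projection of $e_i^1$ on the linear span of $X$ involves only $X_{i-K},\dots,X_{i+K}$, and its coefficients are $O(\Delta)$. Hence $|\operatorname{cov}(w'X,w'e^1)|\le C\Delta\|w\|^2$.

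Collecting terms and using the bounds on $\sigma^2$ and $\Delta$,

$$\operatorname{var}\{w'(X+e)\}\le w'\Sigma_nw+\{(1+\kappa)\sigma^2+C\Delta\}\|w\|^2\le s^2(w)+C\nu_n\|w\|^2.\tag{23}$$

*Step 3: the trend.* As a function of the observations within distance $L$ of $i$, the value (6) is Lipschitz in the maximum norm with constant $CA$. Replace $g$ by the constant $g_i$ in the $i$th window. Summed over $i$, the resulting changes are at most $CALB$.

For the constant trend $g_i$, the value (6) minus $g_i$ is the value computed from $\epsilon$ with (5) started at $-g_i$. Since $B\le A/2$, it equals $z_i^{(L)}$ unless the first median exceeds $A/2$ in modulus. That event has probability at most $2^{-L}$, and the difference is at most $B$. Finally, the $2L$ boundary values are bounded by $(L+1)A$.

Thus, for every active pair, $Z_{\alpha,a}=w'(\tilde y^{\alpha,a}-g)$ satisfies

$$\|Z_{\alpha,a}-w'(X+e)\|_2\le C\max|w_i|\log^6n.$$

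Since $\nu_n\|w\|^2\le\max w_i^2\log^{10}n$, (23) now gives (9) for $\tilde y^{\alpha,a}$.

*Step 4: averaging.* By convexity, the same bounds hold for $\sum\omega_{\alpha,a}\tilde y^{\alpha,a}$. There are $O(\log n)$ pairs, and always $|Z_{\alpha,a}|\le Cn\max|w_i|\log^4n$. Using (22) on $\Omega_n$ and this crude bound off $\Omega_n$,

$$\Big\|\sum(\hat\omega_{\alpha,a}-\omega_{\alpha,a})Z_{\alpha,a}\Big\|_2\le\frac{C}{\log^2n}\max_{\text{active}}\|Z_{\alpha,a}\|_2+C\max|w_i|.$$

This proves (9). ∎

### Proof of Corollary 1

For the upper bound, take $w_i=1/n$ in Theorem 2. Then $nw'\Sigma_nw\to2\pi f(0)$, and $c^*$ can be chosen arbitrarily close to one.

For the lower bound we use the van Trees inequality (Gill and Levit 1995). In a location family with Fisher information $J$, and for an absolutely continuous, compactly supported prior density with Fisher information $J_0$, the quadratic Bayes risk is at least $(J+J_0)^{-1}$.

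Write $\hat x$ for the Fourier series of a vector $x$. By Parseval's identity, for $v\ge0$,

$$x'(\Sigma_n+v\,\mathrm{Id})^{-1}x=\sup_z\{2z'x-z'(\Sigma_n+v\,\mathrm{Id})z\}\le\frac1{2\pi}\int\frac{|\hat x|^2}{2\pi f+v}\,d\lambda.\tag{24}$$

By (8), (24) and Fejér's theorem, the information for $\theta$ under $H_p$ is at most $n\{1+o(1)\}/\{2\pi f(0)+(1-\kappa)v(p)\}$ as $n\to\infty$. Apply the van Trees inequality with prior $h_0$. ∎

### Proof of Theorem 3

Write $\psi(x)=c_1x+\psi_1(x)$ with $c_1=E\psi'(X_0)$, so that $\psi_1$ has Hermite rank at least three. The normalized $k$th Hermite polynomial of $X_i$ has as spectral density the $k$-fold circular convolution of the probability density $f/\gamma(0)$. Since $\log f$ is integrable, Jensen's inequality bounds the twofold convolution below by a positive constant. Further convolutions preserve this bound. Conditioning on $X$, we get

$$\operatorname{var}\Big\{\sum w_i\psi(\epsilon_i)\Big\}\ge U\|w\|^2,\qquad U=cE\psi_1(X_0)^2+pE\psi(W_0)^2.$$

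Choose $H$ as in Step 2 of the proof of Theorem 1, but with $a^2=2(1-\kappa)\gamma(0)\log(1/p)$. The ratio of its density to that of $X_0$ is uniformly $o(1/p)$. Hence

$$|c_1|a\le\|\psi(W_0)\|_2+\|\psi_1(W_0)\|_2\le\{1+o(1)\}\sqrt{U/p}.$$

Integration by parts gives $p|E\psi'(W_0)|\le\pi\sqrt{pU}$. Thus $pa^2\{E\psi'(\epsilon_0)\}^2\le\{1+o(1)\}U$, uniformly in $\psi$. As $\kappa$ is arbitrary, the result follows. ∎

### Proof of Theorem 4

Denote the right side of (12) by $\mathcal P$. From (11), $m^{2\beta+1}\sigma_m^2\asymp1$. Hence $m\to\infty$, $m/n\to0$ and $\mathcal P\asymp m\sigma_m^2$.

Let $S(\lambda)=2\pi f(\lambda)+v(p)$, $\lambda_j=\pi j/n$ and $F_j=|\hat\phi_j|^2/(2\pi n)$. Then $F_j$ is a probability density, and $F_j(\lambda)\le Cn(1+n\big||\lambda|-\lambda_j\big|)^{-2}$ for $j\le m$. For $j\ge1$, put $x=|\lambda|/\lambda_j$. By (3),

$$\{S(\lambda)/(n\sigma_j^2)\}^{\pm1}\le C(1+x^{\mp2d}).$$

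Since $|2d|<1$, the integral of this bound against $F_j$ over $|x-1|>t$ is $O(1/j)$ for each fixed $t\in(0,\frac12]$. On $|x-1|\le t$, the ratio is $1+O(t)+o(1)$. It follows that, uniformly for $\sqrt m\le j\le m$,

$$\int F_jS^{\pm1}d\lambda\sim(n\sigma_j^2)^{\pm1}.$$

The same bounds give $\int F_jS\,d\lambda\le Cn\sigma_m^2$ for all $0\le j\le m$.

*Upper bound.* For $g\in\mathcal G_n$,

$$\sum(g_{i+1}-g_i)^2=4n\sum\theta_j^2\sin^2(\lambda_j/2)\le\pi^2Q/n.$$

So Theorem 2 applies with $B=(1+\pi)\sqrt Q$. Take $w=\phi_j/n$, and note that $n^{-1}\log^6n=o(\sigma_1)$. Uniformly for $j\le m$, the coefficient $n^{-1}\phi_j'\tilde y$ has bias $o(\sigma_m)$ and variance $O(\sigma_m^2)$. For $j\ge\sqrt m$, its variance is at most $\{c^*+o(1)\}\sigma_j^2$. As $\sum(1-l_j)^2\theta_j^2\le Qm^{-2\beta}$, the risk is at most

$$c^*\sum_{j\ge1}l_j^2\sigma_j^2+Qm^{-2\beta}+o(\mathcal P).$$

By (11), $Qm^{-2\beta}=\sum_{j\ge1}\sigma_j^2l_j(1-l_j)$. The risk is therefore at most $\{c^*+o(1)\}\mathcal P$.

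*Lower bound.* We follow the van Trees approach of Belitser and Levit (1995). Fix a small $\kappa>0$ and take $H=H_p$. (For $p=0$, (8) holds trivially.) For $\kappa m\le j<m$, let

$$\theta_j=b_j\zeta_j,\qquad b_j^2=\sigma_j^2\{(m/j)^\beta-1\},$$

and set the other coefficients to zero. The $\zeta_j$ are iid with a smooth compactly supported density, $E\zeta_j^2<1$, and Fisher information at most $1+\kappa$.

By (8) and (24), the information for $\theta_j$ is at most $\{1+o(1)\}/\{(1-\kappa)\sigma_j^2\}$. Apply the van Trees inequality to each coefficient, conditionally on the others. The Bayes risk is at least

$$\{1-C\kappa-o(1)\}\sum_{\kappa m\le j<m}\frac{\sigma_j^2b_j^2}{\sigma_j^2+b_j^2}\ge\{1-C\kappa-o(1)\}\mathcal P.$$

We have $\sum j^{2\beta}b_j^2\le Q$ and $\max j^{2\beta}b_j^2=O(1/m)$. By Chebyshev's inequality, the prior probability of $\mathcal G_n$ tends to one. An estimator may be projected on the box that supports the prior, after which its loss is at most $C\sum b_j^2=O(\mathcal P)$. The complement of $\mathcal G_n$ thus contributes $o(\mathcal P)$. Let $\kappa\to0$. ∎

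### Proof of Corollary 2

Let $m_0\ge m$ be the cutoff for $p=0$. Then $(m_0/n)^{-2d}\asymp v_n$. If $v(p)=o(v_n)$, the term $v(p)$ is negligible in the sums (11) and (12). If $v(p)/v_n\to\infty$, the other term is negligible, and Riemann sums give (b).

Suppose that $v(p)\ge cv_n$ along a subsequence. Then every $\sigma_j^2$ with $j\le m_0$ exceeds its value at $p=0$ by a fixed factor. By the identity used in the upper bound above,

$$\mathcal P\ge\sum_{j\ge1}\{l_j^2\sigma_j^2+(1-l_j)^2\theta_j^2\}\ge\sum_{j\ge1}\frac{\sigma_j^2\theta_j^2}{\sigma_j^2+\theta_j^2}$$

for all $g\in\mathcal G_n$. Insert the values $\theta_j^2=b_j^2$, $1\le j<m_0$, that belong to $p=0$. Then $\mathcal P$ also exceeds its value at $p=0$ by a fixed factor, which completes (a).

For (c), repeat the lower bound in the proof of Theorem 4 with $\sigma_j^2=c/n$, using Theorem 1(a). ∎

### Proof of Theorem 5

Put $\delta=-d>\frac12$, $k=\lceil\delta\rceil$, $\ell=\lceil1/p\rceil$ and $\mathcal E(x)=\int|\hat x|^2|\lambda|^{2\delta}d\lambda$. Then $\operatorname{var}(x'X)\asymp\mathcal E(x)$. Divide $\mathbb Z$ into consecutive blocks $B_j$ of length $\ell$. For sequences, $\nabla$ denotes the forward difference.

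*Lower bound.* Take $H=N(0,1)$ and $T$ as in (13). Let $x_i=E\{(1-I_i)\partial_iT\mid I,W\}$ for $1\le i\le n$, and $x_i=0$ otherwise. This random sequence vanishes at every outlier. Conditional projection on $X$ gives $\operatorname{var}T\ge cE\mathcal E(x)$.

Split $x=x^{\rm lo}+x^{\rm hi}$ at frequency $1/\ell$, and put

$$z_j=\max_{B_j}|x^{\rm hi}|+\ell^{k-1}\sum_{B_j}|\nabla^kx^{\rm lo}|.$$

We claim that $\sum z_j^2\le C\ell^{2\delta-1}\mathcal E(x)$. For the second term of $z_j$, use Cauchy–Schwarz and $\|\nabla^kx^{\rm lo}\|^2\le\ell^{2\delta-2k}\mathcal E(x)$. For the first, let $x^{(r)}$, $r\ge0$, be the part of $x$ with frequencies $2^r/\ell<|\lambda|\le2^{r+1}/\ell$. Then

$$\sum_j\max_{B_j}|x^{(r)}|^2\le\ell^{-1}\|x^{(r)}\|^2+2\|x^{(r)}\|\,\|\nabla x^{(r)}\|\le C(2^r/\ell)^{1-2\delta}\mathcal E(x).$$

The square roots are summable in $r$ because $\delta>\frac12$. This proves the claim.

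Let $N_j$ be the smallest even $N$ such that $k$ of the blocks $B_{j+2},B_{j+4},\dots,B_{j+N}$ contain an outlier. It has an exponential tail, uniformly in $p$. Put $Z=z_j+\dots+z_{j+N_j}$. By the discrete Taylor formula, $x$ differs on $B_j\cup\dots\cup B_{j+N_j}$ from a polynomial of degree less than $k$ by at most $CN_j^{k-1}Z$. On this interval, $x$ has $k$ zeros at mutual distances at least $\ell$. Lagrange interpolation of the polynomial at these points gives $\max_{B_j}|x|\le CN_j^{2k}Z$. By Cauchy–Schwarz,

$$E\max_{B_j}|x|\le C\sum_{r\ge0}e^{-cr}\|z_{j+r}\|_2.$$

Young's convolution inequality now gives $\|Ex\|^2\le C\ell\,E\sum z_j^2\le C\ell^{2\delta}\operatorname{var}T$.

As before, $E\nabla T=Ex+\tilde w$ with $\|\tilde w\|^2\le p\operatorname{var}T$. Hence $J_n\le Cp^{-2\delta}\mathrm{Id}$, and the van Trees inequality gives $\underline V(p)\ge cp^{2\delta}$.

*Upper bound.* If $x$ is supported on $\ell$ consecutive points, then $|\hat x|^2\le\ell\|x\|^2$. So at most a fraction $1/\pi$ of $\int|\hat x|^2$ comes from $|\lambda|\le1/\ell$. Thus, for any $\delta\ge0$,

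$$\mathcal E(x)\ge\ell^{-2\delta}\|x\|^2.\tag{25}$$

The weight $|\lambda|^{2\delta}$ is comparable to $|2\sin(\lambda/2)|^{2\delta}$, whose Fourier coefficients are $O(|r|^{-1-2\delta})$. For vectors $x^{(j)}$ supported on the blocks $B_{2j}$, the cross terms in the corresponding quadratic form therefore total at most $C\ell^{-2\delta}\sum\|x^{(j)}\|^2$. By (25), $\mathcal E(\sum x^{(j)})\le C\sum\mathcal E(x^{(j)})$. So (20) applies to functions of the even blocks, with $\Lambda$ independent of $p$.

In each even block of the sample, form the weighted mean $\bar y_j$ with weights proportional to $t^k(1-t)^k$ at $t=(i-\frac12)/\ell$, $i=1,\dots,\ell$. These weights $x$ satisfy $\|x\|^2+\ell^{2k}\|\nabla^kx\|^2\le C/\ell$. Hence $\mathcal E(x)\le Cs^2$, where $s=\ell^{-\delta-1/2}$. Let $\hat\theta$ be the solution of

$$\sum_j\arctan\{(\bar y_j-\hat\theta)/s\}=0,$$

truncated to $[-1,1]$.

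The variable $\bar y_j-\theta$ is symmetric. With probability at least $c$ its block contains no outlier, and then its variance is at most $Cs^2$. Consequently, for $t>0$,

$$E\arctan\{(\bar y_j-\theta)/s-t\}\le-c\min(t,1).$$

Monotonicity and Hoeffding's inequality give

$$P(|\hat\theta-\theta|>ts)\le2\exp\{-c(n/\ell)\min(t^2,1)\}.$$

Integrating and using $|\hat\theta-\theta|\le2$, we obtain $\overline V(p)\le C\ell s^2\le Cp^{2\delta}$. ∎
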